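# Bounded-round switching of opinion patterns in undirected, structurally balanced networks: application to dynamic task allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a signed opinion network can try to change its option by flipping the signs of its edges. When many agents do so together, the attempt may fail, or it may reverse agents that wanted to stay. We ask how many rounds of switching are needed to pass from one opinion pattern to another. We consider homogeneous two-option dynamics with tanh saturation on connected, undirected, unweighted, structurally balanced networks of at least three agents. If self-reinforcement does not exceed the neighbor weight, we prove that the number of rounds is bounded by an absolute constant, for every such network and every attention level above the opinion-forming bifurcation. No agent outside the switching set changes sign, even transiently. The constant is very large. Between the first two bifurcations, if transient sign changes are tolerated, four rounds suffice and four can be necessary. We also show that the constant bound without transient sign changes fails on directed networks and on unbalanced networks.

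## I. Introduction

A team of robots that shares two tasks must revise its allocation as demand changes. Robots that are asked to move should move, and the others should keep working. For large teams it also matters how many robots can move at the same time.

The nonlinear opinion dynamics of [1] represent an allocation by the signs of a stable equilibrium. Bizyaeva, Amorim, Santos, Franci and Leonard [2] proposed to change these signs by *switching transformations*, in which a set of agents flips the edges that join it to the rest of the network. The desired pattern is then an equilibrium, but the state need not lie in its basin. For structurally balanced networks, [2, Theorem V.3] gives a sufficient condition for one switch to succeed. It applies between the first two bifurcations and rests on an assumed bound on the stable manifold of the origin. It does not determine whether every pattern can be reached, or in how many steps.

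Equilibria of closely related models were studied by Fontan and Altafini [3], [4], and recent work explores allocation across many tasks in simulation [5]. Recovery from a set of flipped states is a classical question for discrete majority dynamics [6], where a bounded set can overturn an arbitrarily large network [7]. The nearest combinatorial notion to ours is a majority coloring, in which each vertex shares its color with only a fraction of its neighbors [8], [9]. We know of no earlier bound on the number of switching rounds for the dynamics of [1].

Two obstacles make a uniform bound difficult. At high attention there can be many stable mixed-sign equilibria, so a switch can fail locally. Near the bifurcation there can be no margin at all: the center of a star carries exactly half of the squared leading eigenvector, so nonlinear terms decide whether it can switch.

We make four contributions, all for tanh saturation, homogeneous parameters and edge weights $\pm1$.

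1. Our main result, Theorem V.1, concerns connected, undirected, balanced networks with at least three agents and self-reinforcement $\alpha$ at most the neighbor weight $\gamma$. At every attention level above the bifurcation, the agents can be divided into at most $K$ classes, with $K$ an absolute constant. Any subset of a class can then switch while every other agent keeps its sign at all times. The theorem extends to $\alpha\le\gamma\delta_{\min}$, where $\delta_{\min}$ is the minimum degree, with $K$ depending only on $\alpha/\gamma$.
2. For the same networks between the first two bifurcations, the optimal worst-case number of rounds is four when only the final pattern matters.
3. On strongly connected balanced networks with at least three agents, directed or not, every pattern is reachable at every attention level above the bifurcation exactly when $\alpha\le\gamma\delta_{\min}$.
4. We give counterexamples to the main result without balance and without undirectedness.

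Section II collects notation and standard tools, and Section III describes the model. Section IV constructs colorings for three kinds of agents. Section V combines them and examines the hypotheses. Section VI turns the colorings into a task allocation protocol, and Section VII concludes.

## II. Notation and Mathematical Preliminaries

We write $\mathbf x\succeq\mathbf y$ and $\mathbf x\succ\mathbf y$ for componentwise inequalities, and $a_+=\max\{a,0\}$. Scalar functions act on vectors componentwise.

The graph $\mathcal G$ is simple and strongly connected, with vertex set $\mathcal V=\{1,\dots,N\}$ and signed adjacency matrix $A=(a_{ik})$, where $a_{ik}\in\{0,1,-1\}$. Agent $i$ *senses* its neighbors $\mathcal N_i=\{k:a_{ik}\ne0\}$. Its degree is $|\mathcal N_i|$, and $\delta_{\min}$ is the least degree. The graph is *undirected* if $A=A^T$. It is *structurally balanced* if $A=\Theta_0|A|\Theta_0$ for a diagonal matrix $\Theta_0$ with entries $\pm1$. In that case $\lambda^*$ denotes the Perron eigenvalue of $|A|$, with positive right and left eigenvectors $\mathbf v^*$ and $\mathbf w^*$.

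We use four known results.

**Proposition II.1** (Comparison [10]). *Let $F$ be a $C^1$ vector field on $\mathbb R^N$ whose Jacobian has nonnegative off-diagonal entries. If $\dot{\mathbf x}=F(\mathbf x)$, $\dot{\boldsymbol\xi}\preceq F(\boldsymbol\xi)$ and $\boldsymbol\xi(0)\preceq\mathbf x(0)$, then $\boldsymbol\xi(t)\preceq\mathbf x(t)$ for $t\ge0$. The same holds with all inequalities reversed.*

**Proposition II.2** (Ball's partition lemma; see [11] and [9, Lemma 3]). *Let $Q$ be a nonnegative square matrix with zero diagonal and row sums at most $1$. For every $m$, the indices can be colored with $m$ colors so that, for each $i$, the sum of $Q_{il}$ over the indices $l$ with the color of $i$ is at most $2/m$.*

**Proposition II.3** (Beck–Fiala [12]). *If each column of a real matrix $C$ has $\ell^1$ norm at most $c$, there are signs $\chi_i=\pm1$ with $|\sum_iC_{ji}\chi_i|\le2c$ for every row $j$.*

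**Proposition II.4** (Lovász local lemma [13]). *Suppose each of finitely many events has probability at most $q$ and is mutually independent of all but at most $k$ of the others. If $eq(k+1)\le1$, then with positive probability none occurs.*

The *product* of several colorings gives each agent the tuple of its colors. A set that is monochromatic in the product is monochromatic in each factor.

## III. Nonlinear Opinion Dynamics Model

We study the model of [1], [2] with the saturation used in the simulations of [2]:

$$\dot x_i=-d\,x_i+u\tanh\Big(\alpha x_i+\gamma\sum_ka_{ik}x_k\Big).\tag{1}$$

Here $d,u,\gamma>0$ and $\alpha\ge0$, and the sign of $x_i$ is the option of agent $i$. On a balanced graph, opinions form when the attention $u$ exceeds $u^*=d/(\alpha+\gamma\lambda^*)$. Unless stated otherwise, **$\mathcal G$ is structurally balanced and $u>u^*$**.

### A. The opinionated equilibrium

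Replace $\mathbf x$ by $\gamma\Theta_0\mathbf x$ and measure time in units of $1/d$. With $g=u\gamma/d$, $\beta=\alpha/\gamma$ and $M=\beta\mathcal I_N+|A|$, the model becomes

$$\dot{\mathbf x}=F(\mathbf x):=-\mathbf x+g\tanh(M\mathbf x),\qquad g(\beta+\lambda^*)>1.\tag{2}$$

Proposition II.1 applies to (2). The next lemma is standard for concave cooperative systems [14], [3].

**Lemma III.1** (Positive equilibrium). *System (2) has a unique equilibrium $\mathbf p\succ\mathbf 0$. It attracts every nonzero $\mathbf x(0)\succeq\mathbf 0$, and the attraction is uniform on compact subsets of the open positive orthant. In particular, its basin is open.*

*Proof.* By strong connectivity, such a solution is positive for $t>0$. Any compact set of positive states lies between $a\mathbf v^*$ and $a'\mathbf 1$ for small $a$ and large $a'$, and then $F(a\mathbf v^*)\succ\mathbf 0\succ F(a'\mathbf 1)$. The solutions from these two points are monotone in time and converge to positive equilibria. If $\mathbf p,\mathbf p'$ are positive equilibria with $s=\min_ip_i'/p_i<1$, strict concavity gives $\mathbf p'\succeq g\tanh(sM\mathbf p)\succ s\mathbf p$, a contradiction. Thus the positive equilibrium is unique, and comparison completes the proof. ∎

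We set

$$b_i=\sum_{k\in\mathcal N_i}p_k,\qquad y_i=\beta p_i+b_i,\qquad\text{so that}\quad p_i=g\tanh y_i<g.$$

The *weight* of a set of agents is the sum of their $p_i$. We also write $\vartheta(z)=\tanh(z)/z$, with $\vartheta(0)=1$. This function is even and strictly decreasing on $[0,\infty)$.

**Lemma III.2** (Breaking a tie). *Let $\mathbf x$ solve (2). Suppose $\dot{\boldsymbol\xi}\preceq F(\boldsymbol\xi)$, $\boldsymbol\xi(0)\preceq\mathbf x(0)$, $\boldsymbol\xi(t)\to\mathbf 0$ and $\boldsymbol\xi\not\equiv\mathbf x$. Then $\mathbf x(t)\to\mathbf p$.*

*Proof.* The difference $\mathbf e=\mathbf x-\boldsymbol\xi\succeq\mathbf 0$ satisfies $\dot{\mathbf e}\succeq-\mathbf e+g\Lambda(t)M\mathbf e$, where $\Lambda(t)$ is a positive diagonal matrix of difference quotients of tanh. Hence $\mathbf e(t)\neq\mathbf 0$ for all large $t$. If $\mathbf x\to\mathbf 0$, then $\Lambda\to\mathcal I_N$ and $\langle\mathbf w^*,\mathbf e\rangle$ eventually grows exponentially, although $\mathbf e\to\mathbf 0$. So the bounded trajectory $\mathbf x$ has a nonzero limit point. That point is nonnegative and therefore lies in the open basin of $\mathbf p$. ∎

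### B. Successful and clean switching

For $\mathcal W\subseteq\mathcal V$, let $\Theta$ be diagonal with entries $-1$ on $\mathcal W$ and $1$ elsewhere. *Switching $\mathcal W$* replaces $A$ by $\Theta A\Theta$ and leaves the state unchanged. Suppose (1) is at the equilibrium $\Theta_0\mathbf p/\gamma$ when this happens. In the coordinates $\gamma\Theta\Theta_0\mathbf x$, the switched system is again (2) [2, Theorem IV.2], with

$$\mathbf x(0)=\Theta\mathbf p.\tag{3}$$

By comparison, this solution stays between $-\mathbf p$ and $\mathbf p$.

We call the agents outside $\mathcal W$ *bystanders*. The set $\mathcal W$ is **successful** if the solution of (2), (3) converges to $\mathbf p$, so that exactly the agents in $\mathcal W$ change option. It is **clean** if, in addition, $x_j(t)>0$ for every bystander $j$ and all $t\ge0$. Neither property depends on the current pattern $\Theta_0$.

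A coloring of a set of agents is **clean** if every monochromatic subset is clean. A clean coloring of $\mathcal V$ with $K$ colors takes any pattern to any other in $K$ rounds: in round $k$, switch those agents of color $k$ that need to change. For now each round starts at equilibrium. Section VI shows that a finite wait suffices.

## IV. Coloring as a Design Tool for Clean Switching

### A. Agents of bounded degree

This subsection allows directed graphs. Its first lemma says that an agent pulls a neighbor down no faster than its own neighbors pull it up.

**Lemma IV.1** (Comparison across an edge). *Suppose $\beta\le\delta_{\min}$. Then $b_i\ge\delta_{\min}p_i\ge\max\{1,\beta\}\,p_i$ for every $i$. If $i\in\mathcal N_j$ and $0<T<1$, then*

$$\frac{\tanh((p_i-\beta p_j)T)}{\tanh y_j}\le\frac{\tanh((b_i-\beta p_i)T)}{\tanh y_i},\tag{4}$$

*with strict inequality if $y_i\ne y_j$.*

*Proof.* The inequality $s\ge g\tanh((\beta+\delta_{\min})s)$ holds at $s=\min_kp_k$, and by concavity at every larger $s$. At $s=p_i=g\tanh y_i$ it gives $y_i\ge(\beta+\delta_{\min})p_i$, which is the first claim.

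Suppose $y_j>y_i$. Then $p_j>p_i$, so $p_i-\beta p_j\le b_i-\beta p_i$. The right side is nonnegative, and the two sides are not both zero. Since $\tanh y_j>\tanh y_i$, (4) holds strictly.

Suppose $y_j\le y_i$. Put $c_k=(b_k-\beta p_k)/y_k=1-2\beta g\vartheta(y_k)\in[0,1]$. Then $c_j\le c_i$, and $c_i>0$ if $y_j<y_i$. For $0<s<1$, the function $R(y,s)=\tanh(ys)/\tanh y$ is strictly increasing in $y$, because $z\tanh'(z)/\tanh z=2z/\sinh2z$ is strictly decreasing. As $p_i\le b_j$, the left side of (4) is at most

$$R(y_j,c_jT)\le R(y_j,c_iT)\le R(y_i,c_iT).$$

The last term is the right side of (4), and the last step is strict if $y_j<y_i$. ∎

Call $\mathcal W$ *shielded* if each bystander can be declared either *free* or *attached* to one member of $\mathcal W$, in such a way that:

- (a) each $i\in\mathcal W$ senses only bystanders that are free or attached to $i$;
- (b) a bystander attached to $i$ senses $i$ and no other member of $\mathcal W$;
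- (c) for each free $j$ there is an injection $i\mapsto k(i)$ from $\mathcal N_j\cap\mathcal W$ to $\mathcal N_j\setminus\mathcal W$ such that $p_{k(i)}\ge p_i$ and $k(i)$ is free or attached to $i$.

**Lemma IV.2** (Shielded sets). *If $N\ge3$ and $\beta\le\delta_{\min}$, every shielded set is clean.*

*Proof.* We may assume $\mathcal W\ne\emptyset$. For $i\in\mathcal W$ let

$$\dot T_i=-T_i-\frac{\tanh((b_i-\beta p_i)T_i)}{\tanh y_i},\qquad T_i(0)=1.$$

Then $0<T_i\le e^{-t}$. Define $\xi_i=-p_iT_i$ for $i\in\mathcal W$, $\xi_j=p_jT_i$ for $j$ attached to $i$, and $\xi_j=p_je^{-t}$ for free $j$. Thus $\boldsymbol\xi(0)=\Theta\mathbf p$ and $\boldsymbol\xi\to\mathbf 0$.

We check that $\dot{\boldsymbol\xi}\preceq F(\boldsymbol\xi)$. At $i\in\mathcal W$, (a) gives $(M\boldsymbol\xi)_i\ge(b_i-\beta p_i)T_i$, which suffices. At $j$ attached to $i$, (b) gives $(M\boldsymbol\xi)_j\ge-(p_i-\beta p_j)T_i$, and (4) applies. At free $j$, (c) gives $\xi_i+\xi_{k(i)}\ge0$, so $(M\boldsymbol\xi)_j\ge\beta\xi_j\ge0$.

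Next we show that one of these inequalities is strict for $t>0$. Fix $i\in\mathcal W$.

- Suppose $i$ senses a free agent $j$. If $\beta>0$, the inequality at $j$ is strict. If $\beta=0$, then $T_i<e^{-t}$ and the inequality at $i$ is strict.
- If an agent attached to $i$ senses a second agent, the inequality at the attached agent is strict.
- Otherwise no edge leaves $\{i\}\cup\mathcal N_i$, so $\mathcal G$ is a star with center $i$. For a leaf $j$, the equality $y_j=y_i$ would give $b_i=b_j=p_i=p_j$. This is impossible because $i$ has a second leaf. Hence (4) is strict.

So $\boldsymbol\xi$ is not a solution, and Lemma III.2 gives $\mathbf x\to\mathbf p$. Bystanders satisfy $x_j\ge\xi_j>0$. ∎

**Proposition IV.3** (Single agents and bounded degrees). *Suppose $N\ge3$ and $\beta\le\delta_{\min}$. Then 1) every single agent is a clean set; 2) if $\mathcal G$ is undirected, the agents of degree at most $D$ have a clean coloring with $8D+1$ colors.*

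*Proof.* 1) The set $\{i\}$ is shielded: attach to $i$ all agents that sense it.

2) Order each $\mathcal N_j$ by increasing $p$, breaking ties arbitrarily, and let $\operatorname{top}(j)$ be its last element. Consider an agent $i$ of degree at most $D$. For each $j\in\mathcal N_i$, let $i$ *object* to $j$ and $\operatorname{top}(j)$. If $i$ has an immediate successor $k$ in $\mathcal N_j$, let it also object to $k$ and $\operatorname{top}(k)$. Discard objections of an agent to itself.

Each agent makes at most $4D$ objections, so every subgraph of the objection graph has a vertex of degree at most $8D$. Hence this graph has a proper coloring with $8D+1$ colors.

Let $\mathcal W$ be monochromatic. Attach a bystander $j$ to $\operatorname{top}(j)$ if $\operatorname{top}(j)\in\mathcal W$, and leave it free otherwise. The objections to $j$ and $\operatorname{top}(j)$ give (a) and (b). If $j$ is free, every member of $\mathcal N_j\cap\mathcal W$ has a successor, and the other objections show that the successor map satisfies (c). ∎

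### B. Saturated agents

For the rest of this section, $\mathcal G$ is undirected. Fix $\bar\beta\ge1$, assume $\beta\le\bar\beta$, and put $L=10^4\bar\beta$.

No bystander can reach zero before time $\ln2$, and a strongly saturated agent with positive input crosses zero just after that time. The coloring must protect the bystanders during the short interval in between.

**Proposition IV.4** (Saturated agents). *The set $\mathcal V_s=\{i:y_i\ge L(1+g)\}$ has a clean coloring with $480$ colors.*

*Proof.* Put $\nu_j=\min\{1,1/y_j\}$. Let $P_{ik}=p_k/y_i$ for $k\in\mathcal N_i$, and $P_{ik}=0$ otherwise.

*Step 1: the coloring.* Form a matrix with columns $i\in\mathcal V_s$ and rows $j$ with $y_j>1$. Its entry is $p_i/y_i$ if $i$ and $j$ are adjacent, and zero otherwise. For these rows $p_i<g\le\frac43p_j$, so each column sums to at most $4/3$. Color $\mathcal V_s$ by the signs from Proposition II.3. For monochromatic $\mathcal W$ and every $j$,

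$$\sum_{i\in\mathcal N_j\cap\mathcal W}\frac{p_i}{y_i}\le3y_j\nu_j+\sum_{k\in\mathcal N_j\setminus\mathcal W}p_k\nu_k.\tag{5}$$

For $y_j>1$ this follows by comparing the two colors. For $y_j\le1$ the left side is at most $y_j$.

Take the product with the coloring that Proposition II.2 gives for $m=240$ and the off-diagonal part of $(P+P^2)/2$. Fix a monochromatic $\mathcal W\subseteq\mathcal V_s$. Call a neighbor $k$ of $i\in\mathcal W$ *bad for $i$* if $k\in\mathcal W$ or $\sum_{l\in\mathcal W\setminus\{i\}}P_{kl}>1/6$. Then

$$\sum_{k\text{ bad for }i}P_{ik}\le6\sum_{l\in\mathcal W\setminus\{i\}}(P+P^2)_{il}\le\frac1{10}.\tag{6}$$

*Step 2: the bounds to be propagated.* Use the time variable $r=e^t$ and set $Z_i=rx_i/p_i$. Then

$$Z_i'=\frac{\tanh(y_iH_i/r)}{\tanh y_i},\qquad H_i=\frac{\beta p_i}{y_i}Z_i+\sum_kP_{ik}Z_k.$$

The coefficients in $H_i$ sum to one. Since $|x_k|\le p_k$, we have $|Z_i'|\le1$, so bystanders satisfy $Z_j\ge2-r$.

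Put $\eta=1/(400L(1+g))$ and $\omega(r)=\min\{r-2,(r-2)/2\}$. We claim that for $1\le r\le2+2\eta$,

$$Z_j>\frac{\nu_j}{16}\quad(j\notin\mathcal W),\qquad Z_i>\omega(r)-\frac1{400y_i}\quad(i\in\mathcal W).\tag{7}$$

These hold at $r=1$. By continuity, it suffices to assume their weak forms on an interval $[1,r_0]$ with $r_0\le2+2\eta$ and derive the strict forms there.

*Step 3: bystanders.* Let $q_j=\sum_{i\in\mathcal W}P_{ji}$. If $q_j\le1/3$, then for $r\le2-\eta$,

$$H_j\ge\tfrac23(2-r)-\tfrac13(2-r+\eta)\ge0.$$

Hence $Z_j\ge1-3\eta>1/2$ on $[1,r_0]$.

If $q_j>1/3$, then (5) and (7) give $H_j\ge q_j\omega(r)-3\nu_j/400$. Up to $r=2-\nu_j/4$ we have $Z_j\ge\nu_j/4$. On $[2-\nu_j/4,2]$ we have $H_j\ge-\nu_j/2$ and $r\ge7/4$, so

$$Z_j'\ge-\frac27\,\frac{\min\{y_j,1\}}{\tanh y_j}>-\frac12.$$

Thus $Z_j\ge\nu_j/8$ up to $r=2$. For $r\ge2+18\nu_j/400$ we have $H_j\ge0$. Therefore $Z_j\ge(\frac18-\frac{18}{400})\nu_j>\nu_j/16$ on $[1,r_0]$.

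*Step 4: switching agents.* Let $i\in\mathcal W$ and $\mu=1/(96(1+g))\ge\eta$. Take a neighbor $k$ that is not bad for $i$. If $q_k\le1/3$, then $Z_k>1/2$. Otherwise $P_{ki}>1/6$, so $y_k<6g$ and $Z_k\ge\nu_k/16\ge\mu$. In both cases

$$Z_k\ge\max\{2-r,\mu\}\ge\tfrac12\big((2-r)_++\mu\big).$$

By (6) and $\beta p_i/y_i\le1/10$, these neighbors have total coefficient at least $4/5$ in $H_i$. Every agent $l$ satisfies $Z_l\ge-((2-r)_++\mu)$. Hence $H_i\ge\frac15((2-r)_++\mu)$.

Using $r\le3$, $y_i\mu\ge100$ and $1-\tanh z\le2e^{-2z}$, we obtain

$$1-Z_i'\le2e^{-40/3}\exp\big(-\tfrac2{15}y_i(2-r)_+\big).$$

The right side is less than $1/2$, and its integral over $r\le2$ is at most $15e^{-40/3}/y_i<1/(400y_i)$. This proves (7).

At $r=2+2\eta$, (7) makes all coordinates positive. They remain positive, and Lemma III.1 gives convergence to $\mathbf p$. ∎

### C. Unsaturated agents at low gain

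The remaining case includes hubs whose switch is nearly a tie. We measure the margin of each agent and color so that interference is small relative to that margin, however small the margin is.

**Proposition IV.5** (Unsaturated agents). *There is $g_0\in(0,1)$, depending only on $\bar\beta$, such that for $g\le g_0$ the set $\mathcal V_u=\{i:y_i\le2L\}$ has a clean coloring with $880\cdot280^3$ colors.*

*Proof.* Choose $c\in(0,1/(2L)]$ such that

$$\vartheta(e^{-1/4}y)\ge(1+c^2y^2)\,\vartheta(y)\qquad(0\le y\le2L).\tag{8}$$

This is possible because $(\vartheta(e^{-1/4}y)/\vartheta(y)-1)/y^2$ is continuous and positive, with a positive limit at $0$. Set

$$\epsilon=\frac1{140},\qquad b_0=\frac c{200},\qquad\tau=\frac{\epsilon b_0}{500},\qquad h=\frac g{1-\beta g}.$$

We require $g_0\le c/(32\bar\beta)$, so that $g\le h\le2g$ and $\bar\beta h\le c/16$.

The equilibrium equation reads $p_j=h(b_j-y_j+\tanh y_j)$. Since $0\le y-\tanh y\le y^3/3$ for $y\ge0$, every agent satisfies

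$$p_j\le hb_j,\qquad y_j\le1.1\,b_j,\qquad p_j\ge h(b_j-b_j^3/2).\tag{9}$$

Call $j$ *small* if $b_j\le b_0$, and *large* otherwise. Small agents satisfy $hb_j\le2p_j$. Large agents satisfy $p_j\ge gb_0/2\ge hb_0/4$.

*Step 1: the coloring.* We take the product of the following colorings of $\mathcal V_u$. In each item, $\mathcal W$ is any monochromatic set.

(i) Call $i\in\mathcal N_j\cap\mathcal V_u$ *minor for $j$* if $b_i\le b_j/8$. Then $y_i\le y_j$, so $p_i/b_j\le p_j/(8b_i)$. The matrix with entry $p_i/b_j$ in row $j$ and column $i$ for such pairs, and zero otherwise, has column sums at most $1/8$ and row sums at most $1$. Proposition II.3 gives two colors such that

$$\sum_{i\in\mathcal W\text{ minor for }j}p_i\le\tfrac58b_j\qquad\text{for every }j.\tag{10}$$

(ii) Let $n=\lfloor\tau/(2g)\rfloor$. For each large $j$, list $\mathcal N_j\cap\mathcal V_u$ by decreasing $p$. Cut the list into consecutive blocks of size $n$ and a remainder of size less than $n$. Color $\mathcal V_u$ independently and uniformly with $440$ colors. By Hoeffding's inequality, a given block contains more than $n/220$ agents of some color with probability at most $440\exp(-2n/440^2)$.

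An agent in $\mathcal V_u$ has at most $4L/(gb_0)$ large neighbors, so each block meets at most $4Ln/(gb_0)=O(g^{-2})$ others. For $g_0$ small enough, Proposition II.4 gives a coloring in which no block has such an excess.

The first block and the remainder have total weight at most $2ng\le\tau$. In every later block, the weight of $\mathcal W$ is at most $1/220$ of the weight of the preceding block. Hence

$$\sum_{i\in\mathcal N_j\cap\mathcal W}p_i\le\frac{b_j}{220}+\tau\qquad\text{for every large }j.\tag{11}$$

(iii) For $j\in\mathcal N_i$, let $w_{ij}=h(b_j-p_i)$ if $j$ is small and $w_{ij}=p_j$ if $j$ is large. The *margin* $w_i=\sum_{j\in\mathcal N_i}w_{ij}$ lies in $[0,2b_i]$. For $l\ne i$, let $\psi_{il}$ be $hp_l$ times the number of small common neighbors of $i$ and $l$. Then $\sum_{l\ne i}\psi_{il}\le w_i$. Three applications of Proposition II.2 with $m=280$ give, for $i\in\mathcal W$,

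$$\sum_{l\in\mathcal N_i\cap\mathcal W}p_l\le\epsilon b_i,\qquad\sum_{l\in\mathcal N_i\cap\mathcal W}w_{il}\le\epsilon w_i,\qquad\sum_{l\in\mathcal W\setminus\{i\}}\psi_{il}\le\epsilon w_i.\tag{12}$$

If $w_i=0$, we use zero rows in the last two applications. Now fix a set $\mathcal W$ that is monochromatic in the product.

*Step 2: the bounds to be propagated.* Use the time variable $s=(1-\beta g)t$. Set $X_j=e^sx_j$ and $B_j=\sum_{k\in\mathcal N_j}X_k$. Then

$$X_j'=he^s\tanh\big(e^{-s}(\beta X_j+B_j)\big)-h\beta X_j.\tag{13}$$

For $i\in\mathcal W$ put

$$E_i=\frac{(-X_i)_+}{p_i},\qquad J_i(s)=\int_0^sE_i,\qquad\zeta_i=\frac{cb_i}4\le\frac14.$$

Assume that on an interval $[0,s_0]$,

$$\begin{aligned}&X_j\ge0&&\text{for small bystanders }j,\\&X_j\ge(1-\epsilon)p_j&&\text{for large bystanders }j,\\&E_i\le1,\quad J_i\le1-\zeta_i/2&&\text{for }i\in\mathcal W.\end{aligned}\tag{14}$$

This holds for $s_0=0$. We work on $[0,s_0]$ and show that (14) extends beyond it.

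Suppose a bystander satisfies $B_j\ge-f(s)$ with $f\ge0$. Whenever $X_j\le p_j$, (13) gives $X_j'\ge-he^{-2s}(\beta p_j)^3/3-hf$. Integrating from the last time at which $X_j\ge p_j$ yields

$$X_j(s)\ge p_j-\frac{h(\beta p_j)^3}6-h\int_0^sf.\tag{15}$$

Take $f=\sum_{i\in\mathcal N_j\cap\mathcal W}p_iE_i$ and use (9). This gives

$$X_j\ge h(G_j-b_j^3),\qquad G_j:=b_j-\sum_{i\in\mathcal N_j\cap\mathcal W}p_iJ_i.\tag{16}$$

*Step 3: the input of a switching agent.* Fix $i\in\mathcal W$ and $j\in\mathcal N_i$. There are three cases.

If $j$ is a small bystander, then

$$hb_j^3\le4h(b_j-p_i)^3+4hp_i^3\le\epsilon w_{ij}+8p_i^2p_j\le\epsilon w_{ij}+\tfrac12\zeta_i^2p_j.$$

Here we used $4b_0^2\le\epsilon$, $hp_i\le hb_j\le2p_j$ and $p_i\le cb_i/16$. By (16) and $hb_j\ge p_j$,

$$X_j\ge p_j\big(1-J_i-\tfrac12\zeta_i^2\big)+w_{ij}(J_i-\epsilon)-h\sum_{l\in(\mathcal N_j\cap\mathcal W)\setminus\{i\}}p_l.$$

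If $j$ is a large bystander, (14) gives $X_j\ge p_j(1-J_i)+w_{ij}(J_i-\epsilon)$.

If $j\in\mathcal W$, then $p_i\le\epsilon b_j$ by (12), so $p_j\le2w_{ij}$. Hence $X_j\ge-p_j\ge p_j(1-J_i)+w_{ij}(J_i-5)$.

Sum over $j$ and apply (12). With $\kappa_i=w_i/(2b_i)\in[0,1]$, we get

$$B_i\ge b_i\big(1-J_i-\tfrac12\zeta_i^2\big)+w_i(J_i-7\epsilon)\ge b_i\Phi_i(J_i),\tag{17}$$

where

$$\Phi_i(J)=1-J+\kappa_i\big(J-\tfrac1{10}\big)-\tfrac12\zeta_i^2.$$

We have $\zeta_i/4\le\Phi_i\le1$ on $[0,1-\zeta_i/2]$, and $\Phi_i\ge1/4$ on $[0,1/2]$.

*Step 4: recovery of a switching agent.* Suppose $X_i\le0$. Replace $B_i$ in (13) by its lower bound (17). The argument of tanh then has absolute value at most $e^{-s}y_i$. So for some $\theta\in[\vartheta(e^{-s}y_i),1]$,

$$X_i'\ge h\theta(\beta X_i+b_i\Phi_i)-h\beta X_i\ge h\,\vartheta(e^{-s}y_i)\,b_i\Phi_i.$$

The equilibrium equation $p_i=g\vartheta(y_i)(\beta p_i+b_i)$ gives $p_i\le h\vartheta(y_i)b_i$. Therefore

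$$X_i'\ge p_i\,\rho_i(s)\,\Phi_i(J_i)\ge p_i\zeta_i/4,\qquad\rho_i(s):=\frac{\vartheta(e^{-s}y_i)}{\vartheta(y_i)}\ge1.\tag{18}$$

Thus $X_i$ increases until it crosses zero and is positive afterwards.

Drop the index $i$. Before the crossing, $J'=E$ and $E'\le-\rho\Phi(J)$, so $(E^2)'\le-2\rho\Phi(J)J'$. This is the calculation behind Lanchester's square law [15]. Since $J\le s$, (8) gives $\rho\ge1+16\zeta^2$ when $J\ge1/4$. Integrating, we find for $J\ge1/2$ that

$$\begin{aligned}E^2&\le(1-J)^2-\kappa J\big(J-\tfrac15\big)+\zeta^2J-32\zeta^2\int_{1/4}^{1/2}\Phi\\&\le(1-J)^2-\zeta^2.\end{aligned}\tag{19}$$

This remains true after the crossing, when $E=0$ and $J$ is constant. It follows that

$$1-J\ge\zeta,\qquad1-J\ge\tfrac12e^{-s},\qquad E\le e^{4-s}.\tag{20}$$

The first bound is immediate. For the second, (19) gives $(1-J)'=-E\ge-(1-J)$ once $J\ge1/2$. For the third, the phase with $J\le1/2$ and $E>0$ has $E'\le-1/4$, so it ends by $s=4$. Once $J\ge1/2$, (19) gives $1-J-E\ge\zeta^2$. Then $\Phi\ge E$, so $E'\le-E$ until the crossing.

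*Step 5: bystanders.* Let $j$ be a small bystander. By (10), neighbors of total weight at least $\frac38b_j$ are bystanders or are members of $\mathcal W$ that are not minor for $j$. The latter satisfy $1-J_i\ge\zeta_i\ge cb_j/32$. Hence

$$G_j\ge\frac{3c}{256}\,b_j^2\ge2b_j^3.$$

Also $G_j\ge\frac12b_je^{-s}$ by (20). So (16) gives

$$X_j\ge\tfrac12hG_j\ge\tfrac14p_je^{-s}>0.\tag{21}$$

Large bystanders satisfy $X_j\ge\frac14p_je^{-s}$ as well, by (14).

Now let $j$ be a large bystander. From these bounds, (20), (11) and $e^4+\frac14<55$,

$$e^sB_j\ge\frac{b_j}4-55\sum_{i\in\mathcal N_j\cap\mathcal W}p_i\ge-55\tau.$$

Apply (15) with $f=55\tau e^{-s}$, and use $hb_0/4\le p_j\le h$:

$$X_j\ge p_j\Big(1-(\beta h)^3-\frac{220\tau}{b_0}\Big)>(1-\epsilon)p_j.\tag{22}$$

By (20)–(22), the bounds on $J_i$ and $X_j$ in (14) are strict on $[0,s_0]$. By (18), the bound $E_i\le1$ also persists beyond $s_0$. Hence (14) holds for all time. Bystanders are always positive, and by (18) every member of $\mathcal W$ is eventually positive. Lemma III.1 completes the proof. ∎

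## V. Dynamic Switching in a Bounded Number of Rounds

### A. Arbitrary attention

**Theorem V.1** (Bounded number of clean rounds). *For every $\bar\beta\ge1$ there is an integer $K(\bar\beta)$ with the following property. Consider (1) on a connected, undirected, structurally balanced graph with $N\ge3$, where $\alpha/\gamma\le\min\{\bar\beta,\delta_{\min}\}$ and $u>u^*$. Then $\mathcal V$ has a clean coloring with at most $K(\bar\beta)$ colors.*

*In particular, if $\alpha\le\gamma$, any opinion pattern can be taken to any other in at most $K(1)$ clean rounds, and $K(1)$ is an absolute constant.*

*Proof.* Take $L$ and $g_0$ from Section IV. Choose an integer $D$, depending only on $\bar\beta$, with

$$\frac DL\cdot\frac{g_0}{1+g_0}\tanh\frac{g_0}2>1.$$

Proposition IV.3 colors the agents of degree at most $D$. Proposition IV.4 colors those with $y_i\ge Y:=L(1+g)$.

Suppose some agent $i$ is in neither set. It has more than $D$ neighbors, and each neighbor $j$ satisfies $p_j\ge g\tanh p_i$. Since $\tanh(g\tanh y)/y$ decreases in $y$,

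$$1\ge\frac{Dg\tanh(g\tanh y_i)}{y_i}\ge\frac{Dg\tanh(g\tanh Y)}Y\ge\frac DL\cdot\frac g{1+g}\tanh\frac g2.$$

The last expression increases in $g$, so $g<g_0$ and $y_i\le2L$. Thus Proposition IV.5 covers all remaining agents.

Assign each agent to one set that covers it, and use disjoint palettes for the three sets. Restrictions of clean colorings are clean, so $K=8D+481+880\cdot280^3$ colors suffice. ∎

**Remark V.1.** The value of $K$ from this proof is far too large for direct use. Its content is that neither size, topology nor attention can force the number of rounds to grow. For maximum degree $\Delta$, Proposition IV.3 gives $8\Delta+1$ colors by a greedy algorithm.

### B. The bistable range

In the range of attention considered in [2], we can determine the optimal number of successful rounds. Let $\lambda_2$ be the second largest eigenvalue of $A$.

**Theorem V.2** (Four rounds). *Consider (1) on a connected, undirected, structurally balanced graph with $N\ge3$. Suppose $\alpha\le\gamma\delta_{\min}$, $u>u^*$ and $u(\alpha+\gamma\lambda_2)<d$. Then $\mathcal V$ can be partitioned into at most four sets, all of whose subsets are successful. On the complete graph with four agents and $\alpha\le\gamma$, reversing all agents requires four successful rounds.*

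*Proof.* We first recall why every solution of (2) converges to $\mathbf 0$ or $\pm\mathbf p$, following the ideas of [3] and [16].

A nonzero equilibrium satisfies $\mathbf x=g\Lambda M\mathbf x$, where $\Lambda=\operatorname{diag}\vartheta(M\mathbf x)$ has entries in $(0,1]$. So $1$ is an eigenvalue of the symmetric matrix $g\Lambda^{1/2}M\Lambda^{1/2}$. If this matrix had two eigenvalues at least $1$, then $g\langle\mathbf z,M\mathbf z\rangle\ge\|\mathbf z\|^2$ on a plane, contradicting $g(\beta+\lambda_2)<1$. Hence $1$ is its Perron eigenvalue, $\mathbf x$ has one sign, and $\mathbf x=\pm\mathbf p$.

The variable $\mathbf z=M\mathbf x$ solves $\dot{\mathbf z}=-\mathbf z+gM\tanh\mathbf z$. Along this system, Hopfield's function

$$\sum_i\int_0^{z_i}r\tanh'(r)\,dr-\frac g2\langle\tanh\mathbf z,M\tanh\mathbf z\rangle$$

has derivative $-\sum_i\tanh'(z_i)\dot z_i^2$. So $\mathbf z$ converges to one of the equilibria $\mathbf 0,\pm M\mathbf p$, and $\mathbf x$ converges to $\mathbf 0$ or $\pm\mathbf p$.

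Subsets of successful sets are successful, by comparison. Let $m$ be the largest integer for which $\{1,\dots,m\}$ is successful. Then $m<N$, because switching $\mathcal V$ gives the constant solution $-\mathbf p$. The solution for $\{1,\dots,m+1\}$ tends to $\mathbf 0$ or $-\mathbf p$. Its negative is the solution for $\{m+2,\dots,N\}$, which therefore tends to $\mathbf 0$ or $\mathbf p$. By Lemma III.2 in the first case and comparison in the second, $\{m+3,\dots,N\}$ is successful. By Proposition IV.3, the required partition is

$$\{1,\dots,m\},\qquad\{m+1\},\qquad\{m+2\},\qquad\{m+3,\dots,N\},$$

with indices above $N$ omitted.

On the complete graph with four agents, $\lambda_2=-1$, so the hypotheses hold for all $u>u^*$. After agents $1$ and $2$ switch, the state stays in the invariant subspace $x_1=x_2=-x_3=-x_4$. Thus no pair is successful, and neither is any larger set. ∎

### C. Role of the hypotheses

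The hypothesis $N\ge3$ is needed: for two agents, switching one of them leaves the state on the invariant line $x_1=-x_2$. The bound on self-reinforcement is exact for each graph.

**Theorem V.3** (Exact range of self-reinforcement). *Let $\mathcal G$ be strongly connected and structurally balanced, possibly directed, with $N\ge3$. Every pattern can be reached from every other by successful switchings, for every $u>u^*$, if and only if $\alpha\le\gamma\delta_{\min}$.*

*Proof.* If $\beta\le\delta_{\min}$, switch agents one at a time using Proposition IV.3.

If $\beta>\delta_{\min}$, let $i$ have minimum degree. Choose $\theta\in(\delta_{\min}/\beta,1)$, and take $g$ so large that $\tanh(g(\beta\theta-\delta_{\min}))>\theta$. Since $p_i\ge g\tanh(\beta p_i)$, concavity gives $p_i>\theta g$.

Rescale (1) as in Section III, but without changing signs. All opinions remain in $[-g,g]$. Whatever the edge signs are, at $|x_i|=\theta g$ we have

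$$\frac d{dt}|x_i|\ge-\theta g+g\tanh\big(g(\beta\theta-\delta_{\min})\big)>0.$$

So agent $i$ never changes sign under any sequence of switchings. ∎

**Proposition V.4** (Directed and unbalanced graphs). *Let $\alpha=\gamma$.*

1. *For $u=d/\gamma$, there are arbitrarily large strongly connected, balanced, directed graphs on which every clean coloring has at least $N^{1/100}/99$ colors.*
2. *There is an undirected, unbalanced graph with five agents and a simple leading eigenvalue, on which one agent keeps its option forever after switching alone from the opinionated equilibrium. This holds for every $u$ between the first two bifurcations.*

*Proof.* 1) Here $g=\beta=1$. Take a root and $n\ge100$ sources that sense only the root. For each set of $100$ sources, add a follower that senses exactly that set. Let the root sense all followers. Then $N\le n^{100}$. The least entry $s$ of $\mathbf p$ satisfies $s\ge\tanh2s$, so $0.95<p_k<1$ for all $k$.

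Switch $100$ sources. While such a source is nonpositive, $\dot x_i\le-x_i+\tanh1$. Hence $x_i\le0.77-1.72e^{-t}\le-0.04$ on $[0,\ln2.1]$. On this interval their follower $j$ has input at most $-3$, so $x_j\le-0.99+1.99e^{-t}$. This is negative at $t=\ln2.1$. A clean coloring therefore has at most $99$ sources of each color.

2) Join a center to agents $1,2,3,4$ by positive edges, and add negative edges $\{1,2\}$ and $\{3,4\}$. The two largest eigenvalues are $(\sqrt{17}-1)/2$ and $1$, so the range in question is $2/(1+\sqrt{17})<g<1/2$. On the invariant plane where the center has opinion $a$ and the others have opinion $\ell$, the rescaled dynamics are

$$\dot a=-a+g\tanh(a+4\ell),\qquad\dot\ell=-\ell+g\tanh a.$$

The proof of Lemma III.1 gives the opinionated equilibrium $(a^*,\ell^*)\succ\mathbf 0$. Switching the center corresponds to the initial state $(-a^*,\ell^*)$.

We have $4\ell^*\le4ga^*\le2a^*$, and $g\tanh(a^*T)\ge\ell^*T$ for $0\le T\le1$. Hence the curve $e^{-2t}(-a^*,\ell^*)$ satisfies the reversed differential inequality of Proposition II.1. So $a(t)<0$ for all $t$, which means that the center keeps its original option. ∎

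## VI. Applications to Multi-Robot Task Allocation

A clean coloring gives a time-division protocol. Each color receives one slot in a repeating frame. Robot $i$ holds a bit $\theta_i\in\{1,-1\}$, initially $1$. To change task, it toggles the bit at the start of its next slot and informs its neighbors. The edges either take the values $a_{ik}(0)\theta_i\theta_k$ at once or follow the law proposed in [2],

$$\tau_a\dot a_{ik}=-a_{ik}+a_{ik}(0)\theta_i\theta_k.\tag{23}$$

**Corollary VI.1** (Indefinite operation). *Fix a graph and parameters as in Theorem V.1 and a clean coloring. Start at an opinionated equilibrium $\Theta_0\mathbf p/\gamma$. There are a slot length $T$ and a number $\bar\tau>0$ such that the following holds for every sequence of requests, with instantaneous updates or with $\tau_a\le\bar\tau$ in (23). A robot that toggles at the start of a slot has changed task by the end of it. Every other robot keeps its task throughout that slot.*

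*Proof.* There are finitely many monochromatic sets $\mathcal W$. Choose a time at which all the corresponding solutions of (2), (3) are positive. By continuity, there is a closed ball $\mathcal B$ about $\mathbf p$, inside the open positive orthant, such that solutions starting in $\Theta\mathcal B$ have positive bystanders up to that time and are positive at that time. By Lemma III.1, they all lie in the interior of $\mathcal B$ at some common later time, which we take as the slot length. By compactness, these properties hold with a positive margin.

Under (23), each edge weight differs from its target by at most $2e^{-t/\tau_a}$, where $t$ is the time since the slot began. The resulting perturbation of the vector field has integral $O(\tau_a)$ over the slot. By Gronwall's inequality, the same properties hold for small $\tau_a$. Induction over the slots completes the proof. ∎

Once colors are assigned and slots are synchronized, a robot needs no information about how many others are switching. Every request is served within $K+1$ slots. The coloring is computed in advance from the graph and the parameters, and $T$ and $\bar\tau$ may depend on both.

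## VII. Final Remarks

For the dynamics (1) on connected, undirected, balanced graphs with $N\ge3$ and $\alpha\le\gamma$, we proved that an absolute constant number of switching rounds connects any two opinion patterns without reversing a bystander. This holds at every attention level above the bifurcation and requires no information about the stable manifold of the origin.

Several questions remain. The best constant is at least four, and our upper bound is much larger. We bounded the number of rounds but not their duration. Our directed example excludes a constant number of clean rounds, but leaves open whether a constant number of successful rounds suffices. Other saturation functions and more than two options are not covered.
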